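# When Old Policies Help: The Equilibria That Age of Information Can Stabilize in Networked Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that run the 3DPG algorithm compute policy gradients from outdated copies of each other's policies. Existing analyses show when this Age of Information (AoI) is harmless. We ask which unstable local Nash equilibria it can make attracting, and we answer exactly for the linearized actor dynamics. Either a periodic AoI schedule makes the equilibrium exponentially stable, or an invariant cone defeats every schedule. We then require that an agent never replaces a policy by an older one. For best-response or Newton learners with parameter spaces of equal dimension, this requirement costs nothing in almost every game with at least three agents. With two agents it prevents stabilization on an open set of otherwise stabilizable games. For scalar parameters the criterion is combinatorial: a regular equilibrium can be stabilized if and only if every unstable strongly connected component contains a negative cycle, however weak. The schedules do not observe the iterates, and they also stabilize the stochastic iteration.

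**Index Terms:** Age of Information, Asynchronous Iterations, Invariant Cones, Multi-Agent Learning, Nash Equilibria, Stochastic Approximation

## I. Introduction

In the 3DPG algorithm of Redder, Ramaswamy and Karl [1], each agent improves its policy against the latest policies it has received from the others. The analysis in [1] treats the age of these policies as a source of error and shows that the error vanishes. In the second experiment of that paper, however, some runs with lossy communication outperform centralized training, and the authors suggest that older policies may be beneficial.

This raises a question that a vanishing-error analysis cannot answer. *Keep the game and the learning rule fixed, and let the network choose only when policies are delivered. Which equilibria can it make stable?* The network cannot change a message or a step size, and it cannot delay an agent's access to its own policy.

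### A. Stabilization by Old Policies

If the network may resend any past policy, fast switching lets it present convex combinations of past policies. We show that an invariant cone is then the only obstruction to stabilization.

In 3DPG, time stamps never decrease, so a policy is lost once a newer one has been read. Our construction for this case keeps two joint policies in transit. By choosing which links switch first from one to the other, the network makes their difference grow faster than the first policy. It then uses a small part of the difference to cancel the first policy exactly.

### B. Main Contributions and Paper Summary

- We characterize the stabilizable equilibria for any number of agents and any parameter dimensions (Theorem 1).
- We construct stabilizing schedules with nondecreasing time stamps (Theorem 2). This gives an exact criterion for all scalar games and, for best-response learners of equal dimension, for almost all games with at least three agents.
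- We show that two agents behave differently (Theorem 3).
- We transfer the results to the stochastic iteration (Theorem 4).

**Paper organization.** Section II gives the setting and related work, and Section III states the results. Sections IV–VII contain the analysis. Examples and conclusions follow in Sections VIII and IX.

## II. Policy Gradient Learning with Old Policies

### A. The Actor Iteration

Agent $i\in\{1,\dots,D\}$ has a parameter $\phi^i\in\mathbb R^{d_i}$, and $d=\sum_i d_i$. We study

$$\phi^i_{n+1}=\phi^i_n+\beta(n)\Big(F^i\big(\phi^1_{n-\tau_{i1}(n)},\dots,\phi^D_{n-\tau_{iD}(n)}\big)+\psi^i_{n+1}\Big),\tag{1}$$

where $0\le\tau_{ij}(n)\le n$ and $\tau_{ii}(n)=0$. This is the actor iteration of 3DPG with the critics $Q^i$ and the sampling distributions $\mu^i$ held fixed. In that case $F^i(\phi)=\nabla_{\phi^i}\int Q^i(s,\pi(s;\phi))\,\mu^i(ds)$. We do not analyze the critic iteration.

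### B. Algorithm and Game Assumptions

We place the equilibrium at the origin.

- **(A1)** $F$ is continuously differentiable near $0$, and $F(0)=0$. Its Jacobian at $0$ is $A=B-H$, where $H=\operatorname{diag}(H_1,\dots,H_D)$ and $B$ has zero diagonal blocks. All eigenvalues of $H$ have positive real part.
- **(A2)** $\beta(n)>0$, $\sum_n\beta(n)=\infty$ and $\sum_n\beta(n)^2<\infty$.
- **(A3)** $(\psi_n)$ is a martingale difference sequence with $\mathbb E\|\psi_n\|^2\le\sigma^2$.

Assumption (A1) is in force throughout. It holds at any local Nash equilibrium at which each agent's Hessian in its own parameter is negative definite.

We regard each block $B_{ij}$ as a $d\times d$ matrix by padding it with zeros. Put $M_{ij}=H^{-1}B_{ij}$ and $M=\sum_{i\ne j}M_{ij}$. Then $M$ is the Jacobian of the local best-response map, and $M-I=H^{-1}A$. We write $\rho$ for the spectral radius.

The agents are *isotropic* if $H_i=h_iI$ for all $i$. This covers scalar parameters. It also covers, in any dimension, agents that move toward their best response or take Newton steps in their own parameter.

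### C. Network Model

On the time scale of the step sizes, the linearized mean dynamics of (1) are

$$\dot x(t)=-Hx(t)+\sum_{i\ne j}B_{ij}\,x(s_{ij}(t)).\tag{2}$$

A *schedule* is a family of measurable time stamps with $0\le s_{ij}(t)\le t$. Our schedules repeat a finite pattern.

**Definition 1.** A *frame* consists of steps $l=0,\dots,L-1$ with durations $t_l>0$ and indices $k_{ij}(l)\in\{0,\dots,l\}$. Let $x_l$ be the state at the start of step $l$. During this step, the link from $j$ to $i$ reads $x_{k_{ij}(l)}$. By (2),

$$x_{l+1}=e^{-Ht_l}x_l+(I-e^{-Ht_l})\sum_{i\ne j}M_{ij}\,x_{k_{ij}(l)}.\tag{3}$$

The *frame matrix* $\Phi$ is defined by $x_L=\Phi x_0$. The frame is *ordered* if every $k_{ij}$ is nondecreasing. We call $A$ *stabilizable* if some frame has $\rho(\Phi)<1$, and *stabilizable in order* if some ordered frame does.

Repeating such a frame gives a periodic schedule with bounded delays under which all solutions of (2) decay exponentially. Ordered frames are realized by links that only delay and drop messages, with each agent keeping the newest policy it has received.

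The *interaction graph* has a link $j\to i$ when $B_{ij}\ne0$. By a *component* $C$ we mean a strongly connected component, and $M_C$ is its principal submatrix of $M$. A single agent has $M_C=0$. A larger component has a period $p$, the greatest common divisor of its cycle lengths. It splits into $p$ cyclic classes, and every link within $C$ leads from one class to the next.

Fix a class $J$, and let $W$ be the joint parameter space of its agents. Let $\mathcal W_k$ be the finite family of all products of $kp$ blocks $M_{ij}$ with $i,j\in C$, restricted to $W$. Its nonzero members correspond to walks from $J$ to $J$. With $N=M_C^p|_W$, we have

$$\sum_{X\in\mathcal W_k}X=N^k,\qquad \rho(N)=\rho(M_C)^p.$$

For ordered schedules we use one more assumption.

- **(A4)** In every component with $\rho(M_C)\ge1$, the class $J$ can be chosen so that some $\mathcal W_k$ spans all linear maps on $W$.

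### D. Discussion of Assumption (A4) and Related Work

**Lemma 1.** *(A4) holds whenever all $d_i=1$. If $D\ge3$ and all $d_i$ are equal, then for each $H$ it holds for all $B$ outside a proper algebraic subset.*

*Proof.* See the Appendix. ∎

The analyses in [1], [2] work in the regime $\sum_{m=n-\tau_{ij}(n)}^{n-1}\beta(m)\to0$, where AoI disappears from the mean dynamics. The classical exact results ask whether *all* delays are harmless. Chazan and Miranker [3] obtain the condition $\rho(|M|)<1$ for chaotic relaxation, and Hofbauer and So [4] treat constant off-diagonal delays. We ask whether *some* schedule succeeds.

Delays are known to help in particular settings. They can accelerate a stable system [5], and variable delays can stabilize steady states of coupled oscillators [6]. Asynchronous Jacobi iterations can converge when the synchronous iteration diverges [7]. Equilibria of games can also be stabilized by redesigning the learning rule [8]. To our knowledge, no exact criterion was known for stabilization by time-varying link delays alone, ordered or not.

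Several ingredients have precedents. The insensitivity of cone-preserving systems to delays is well known [9], and the easy half of Theorem 1 is of this kind. Periodic patterns with a finite-dimensional period map appear in act-and-wait control [10], where the gain is switched. Convex combinations of the powers of one matrix are studied in [11]. Protasov [12] relates the absence of a common invariant cone to a gap between two growth rates. Lemma 6 establishes a gap of this kind under the ordering constraint.

## III. Main Results

**Definition 2.** A *trap* is a set $v+K\subset\mathbb R^d$, where $K$ is a closed convex cone, such that

$$0\notin v+K,\qquad Mv\in v+K,\qquad e^{-Ht}B_{ij}K\subseteq K\quad\text{for all }t\ge0,\ i\ne j.$$

The cone may be $\{0\}$, and it may contain lines.

If $A$ is singular, any nonzero vector in its kernel is a trap. The main example is strategic complementarity: for scalar agents with $M\ge0$ and $\rho(M)\ge1$, take the nonnegative orthant and a Perron vector.

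**Theorem 1.** *Exactly one of the following holds.*

1. *$A$ is stabilizable.*
2. *There is a trap $v+K$.*

*In the second case, the solution of (2) that starts at $Mv$ stays in $v+K$ under every schedule, and $M$ has a real eigenvalue $\lambda\ge1$.*

Thus unbounded delays and knowledge of the initial state stabilize no additional equilibria. We now turn to ordered frames.

**Definition 3.** An eigenvalue is *dominant* if it is algebraically simple and all other eigenvalues have smaller modulus. A component as in (A4) is *reinforcing* if $N$ has a dominant eigenvalue $\lambda>1$ whose right and left eigenvectors, normalized by $w^\top v=1$, satisfy

$$w^\top Xv\ge0\qquad\text{for all }k\ge1,\ X\in\mathcal W_k.$$

**Theorem 2.** *Assume (A4) and $\det A\neq0$.*

*(a) If no component is reinforcing, then $A$ is stabilizable in order.*

*(b) If the agents are isotropic and some component is reinforcing, then there is a trap.*

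A single walk of negative weight $w^\top Xv$ therefore suffices in each component. Lemma 1 gives the following consequence at once.

**Corollary 1.** *For $D\ge3$ isotropic agents of equal dimension and almost every $B$, the matrix $A$ is stabilizable in order if and only if it has no trap.*

For scalar agents, call a directed cycle *negative* if the product of its entries of $B$ is negative.

**Corollary 2.** *Let all $d_i=1$. Then $A$ is stabilizable in order if and only if $\det A\ne0$ and every component with $\rho(M_C)\ge1$ contains a negative cycle. Otherwise there is a trap.*

Corollary 1 fails for two agents.

**Theorem 3.** *Consider two isotropic agents, and let $\Lambda$ be the spectrum of $M_{12}M_{21}$.*

*(a) If $\Lambda\cap[1,\infty)=\emptyset$, then $A$ is stabilizable.*

*(b) If some $\lambda\in\Lambda$ has $\operatorname{Re}\lambda\ge1$, then $A$ is not stabilizable in order.*

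Finally, we return to the stochastic iteration.

**Theorem 4.** *Assume (A2) and (A3).*

*(a) Let $A$ be stabilizable. There are $r,\beta_0,c_0>0$, depending only on $F$, with the following property. If $\sup_n\beta(n)\le\beta_0$, there are deterministic AoI sequences with*

$$\sum_{m=n-\tau_{ij}(n)}^{n-1}\beta(m)\le c_0\tag{4}$$

*for which $\|\phi_0\|\le r$ implies*

$$\mathbb P(\phi_n\to0)\ge1-c_0\sigma^2\sum_n\beta(n)^2.$$

*If $F$ is linear, convergence is almost sure from every $\phi_0$. If $A$ is stabilizable in order, the sequences can be chosen with $\tau_{ij}(n+1)\le\tau_{ij}(n)+1$.*

*(b) Let $F$ be linear, let the agents be isotropic with $\beta(n)h_i\le1$, and suppose there is a trap. If $\phi_0$ has a density and is independent of the joint noise and AoI process, then $\mathbb P(\phi_n\to0)=0$.*

*Proof.* See the Appendix. ∎

**Remark 1.** For $\beta(n)$ of order $n^{-1/q}$, condition (4) gives $\tau_{ij}(n)=O(n^{1/q})$. The assumptions of [1] force $\tau_{ij}(n)=o(n^{1/q})$. Stabilization therefore occurs at the first scale that those assumptions exclude.

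## IV. Preliminaries and Age of Information Analysis

### A. Reduction to Full Steps

Set $e^{-H\infty}=0$. By (3), the frame matrix depends continuously on the durations in $[0,\infty]$. Since $\rho(\Phi)<1$ is an open condition, we may allow the durations $0$ and $\infty$. A step of infinite duration is called *full*. Its result depends only on what the links read.

### B. Reduction to One Initial Vector

Concatenating frames multiplies their matrices and preserves order. We will use the following observation twice.

*If a set of linear maps on a finite-dimensional space is closed under products, and every vector is annihilated by some member, then the set contains the zero map.*

Indeed, if $\Phi\ne0$, choose $\Phi'$ that annihilates a nonzero vector in the range of $\Phi$. Then $\Phi'\Phi$ has smaller rank.

### C. Reduction to Components

In a topological order of the components, all frame matrices are block triangular. Each diagonal block is the frame matrix of the corresponding component in isolation. A frame for one component extends to the whole system by letting all other links read $x_0$. This extension preserves order.

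### D. Convex Combinations of Old Policies

Let $\mathcal B=\{e^{-Ht}B_{ij}:t\ge0,\ i\ne j\}$. For matrix-valued step functions $U_{ij}$ with finitely many steps, put

$$\mathcal G(U)=\int_0^\infty e^{-Ht}\sum_{i\ne j}B_{ij}U_{ij}(t)\,dt.$$

Let $\mathcal U$ be the smallest convex set of matrices that contains $I$ and contains $\mathcal G(U)$ whenever all $U_{ij}$ take values in it. In particular, $M=\mathcal G(I)\in\mathcal U$.

**Lemma 2.**

*(i) $\mathcal U$ is closed under products.*

*(ii) If $\det A\ne0$, the span of $\mathcal U$ is the unital algebra generated by $\mathcal B$.*

*(iii) For every $U\in\mathcal U$, the matrix $MU$ is a limit of frame matrices.*

*Proof.* (i) Fix $U'\in\mathcal U$. The set $\{U:UU'\in\mathcal U\}$ is convex, contains $I$ and is closed under $\mathcal G$. Hence it contains $\mathcal U$.

(ii) The algebra contains $\mathcal U$ by minimality. Conversely, the span of $\mathcal U$ is an algebra by (i). Use the value $M$ on one link during $[0,t]$, and $I$ everywhere else. This gives

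$$M+\int_0^te^{-Hs}B_{ij}\,ds\,(M-I)\in\mathcal U.$$

Differentiate in $t$ and multiply by $(M-I)^{-1}$, which is a polynomial in $M$.

(iii) Call a matrix *renewable* if every frame has continuations whose matrices are arbitrarily close to it. Let $\mathcal U'$ be the convex hull of $I$ and the renewable matrices. We claim that $\mathcal G(U)$ is renewable when the $U_{ij}$ take values in $\mathcal U'$.

Only finitely many renewable matrices occur in these values. Continue a given frame until an approximation of each has appeared among the maps $x_0\mapsto x_l$. The identity appears at $l=0$.

Now append an interval of length $T$. At time $t$ before its end, let link $j\to i$ cycle rapidly through the stored states, with time shares equal to the convex weights of $U_{ij}(t)$. The resulting matrix is

$$e^{-HT}\Phi'+\int_0^Te^{-Ht}\sum_{i\neq j} B_{ij}\tilde U_{ij}(t)\,dt,$$

where $\Phi'$ is the matrix before the interval and $\tilde U_{ij}(t)$ is the matrix being read. Choose first the approximations accurate, then $T$ large, and then the switching fast. The result is arbitrarily close to $\mathcal G(U)$, which proves the claim.

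It follows that $\mathcal U\subseteq\mathcal U'$. Applying the claim to the constant function $U$ shows that $MU$ is renewable. ∎

## V. Stabilization Analysis

We use the Perron–Frobenius theorem for cones [13]: a linear map that preserves a closed, pointed convex cone with nonempty interior has an eigenvector in that cone whose eigenvalue is its spectral radius.

*Proof of Theorem 1.* Let $v+K$ be a trap and $x(0)=Mv$. Under any schedule, variation of constants gives

$$x(t)=Mv+\int_0^te^{-H(t-u)}\sum_{i\ne j}B_{ij}\big(x(s_{ij}(u))-v\big)\,du.$$

Start the Picard iteration from the constant $Mv$. All iterates take values in $Mv+K\subseteq v+K$, and so does their limit. This closed set does not contain $0$, so $A$ is not stabilizable.

Now suppose there is no trap. Then $\det A\ne0$. Choose a maximal chain of $\mathcal B$-invariant subspaces $0=V_0\subset\dots\subset V_m=\mathbb R^d$. The members of $\mathcal U$ act on each quotient $Z=V_k/V_{k-1}$. By Lemma 2(ii), they have no common invariant subspace there except $0$ and $Z$. Write $M_Z$ for the map induced by $M$.

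Suppose $\rho(M_Z)>1$. We show in three steps that some member of $\mathcal U$ vanishes on $Z$.

*Step 1: The only $\mathcal B$-invariant closed convex cones in $Z$ are $0$ and $Z$.* The span and the lineality space of such a cone are invariant subspaces. Any other invariant cone is therefore pointed and has nonempty interior. It is preserved by $M_Z$, so it contains an eigenvector with eigenvalue $\rho(M_Z)>1$. Let $K\subseteq V_k$ be the preimage of the cone and $v$ a lift of the eigenvector. Then $Mv-v\in K$ and $-v\notin K$, so $v+K$ is a trap. This is a contradiction.

*Step 2: $\mathcal U\xi$ is unbounded for every nonzero $\xi\in Z$.* The vectors with bounded orbit form a subspace, which is $\mathcal U$-invariant by Lemma 2(i). It is not $Z$, because the powers of $M_Z$ are unbounded.

*Step 3: $\mathcal U\xi=Z$ for every nonzero $\xi\in Z$.* The closure $\Omega$ of $\mathcal U\xi$ is convex and unbounded, so its recession cone is nonzero. The set $\Omega$ is also closed under $\mathcal G$, applied to vector-valued step functions.

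Let $y$ be a recession direction and $\theta\geq 0$. Use $\xi+\theta y$ on one link during $[t,t']$, and $\xi$ everywhere else. This gives

$$M\xi+\theta\int_t^{t'}e^{-Hs}B_{ij}y\,ds\in\Omega.$$

Hence the integral is a recession direction. Dividing by $t'-t$ and letting $t'\downarrow t$ shows that the recession cone is $\mathcal B$-invariant. By Step 1 it equals $Z$. So $\mathcal U\xi$ is convex and dense, and therefore equals $Z$.

Section IV-B now gives $U_Z\in\mathcal U$ that vanishes on $Z$. On every remaining quotient, $\rho(M_Z)\le1$ and $1$ is not an eigenvalue, so $\rho((I+M_Z)/2)<1$. For large $k$, the matrix

$$U=\Big(\frac{I+M}2\Big)^k\prod_{Z:\,\rho(M_Z)>1}U_Z\in\mathcal U$$

thus has spectral radius below $1$. Then $MU^n\to0$, and Lemma 2(iii) gives a frame with $\|\Phi\|<1$.

The absence of traps was used only to exclude the eigenvalue $1$ and the eigenvector in Step 1. Both are also excluded if $M$ has no real eigenvalue $\lambda\ge1$. This proves the last assertion. ∎

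## VI. Extension to Ordered Schedules

The proof of Lemma 2 rereads old states, so Theorem 2 needs a different construction. Assume (A4) and $\det A\ne0$. Until Section VI-D, we consider one component with $\rho(M_C)\ge1$ in isolation and write $M$ for $M_C$.

Note that $1$ is not an eigenvalue of $N$. If $Nz=z\ne0$, then $z+Mz+\dots+M^{p-1}z$ would be a nonzero fixed point of $M$.

### A. Policies in Transit

Fix the initial vector $x_0$. An ordered frame *queues* the list $(z_1,\dots,z_m)$ at a cyclic class if there are indices $l_1\le\dots\le l_m$ such that:

- $z_r$ is the part of $x_{l_r}$ that belongs to this class;
- no link leaving the class has yet read a state with index above $l_1$.

Sublists of queued lists are queued. For lists at $J$, the symbol $\rightsquigarrow$ means that a frame queuing the first list has an ordered continuation queuing the second.

**Lemma 3.** *For $z,z'\in W$, $X\in\mathcal W_k$, $Y\in\mathcal W_l$ and $t\ge0$,*

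$$(z)\rightsquigarrow(z,Nz),\tag{5}$$

$$(z,z')\rightsquigarrow\big(Nz'+e^{-Ht}N(z-z'),\ Nz'\big),\tag{6}$$

$$(z,z')\rightsquigarrow\big(N^kz,\ N^kz'-X(z'-z)\big),\tag{7}$$

$$(z,z')\rightsquigarrow\big(N^{k+l}z+X(I-e^{-Ht})Y(z'-z),\ N^{k+l}z'\big).\tag{8}$$

*A frame that queues $(0)$ at $J$ has an ordered continuation that ends in the zero state.*

*Proof.* For (5), take $p$ full steps in which the links leaving $J$ read $z$ and all other links read the newest state. If $z=0$, these steps end in the zero state.

The other moves consist of *rounds*. A round passes a list from one class to the next, while the links not leaving the first class keep their time stamps. Two full steps that read $z$ and then $z'$ turn $(z,z')$ into $(Mz,Mz')$. For (6), perform $p$ such rounds. In the last one, insert between the two full steps a step of duration $t$ that reads the second entry.

For (7), carry a triple $(z,z'-e,z')$, starting with $e=z'-z$. Choose a link $j\to i$ and take three full steps:

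1. All links read $z$.
2. The chosen link reads $z'-e$, and the others read $z'$.
3. All links read $z'$.

Every link reads in order, and the new triple is $(Mz,\ Mz'-M_{ij}e,\ Mz')$. Choose the links of successive rounds along the walk of $X$, and finally keep the first two entries.

For (8), carry $(z,z+e,z')$, again starting with $e=z'-z$. Now the middle step has duration $u$. In it, the chosen link reads $z+e$ and the others read $z$. The new triple is

$$\big(Mz,\ Mz+(I-e^{-Hu})M_{ij}e,\ Mz'\big).$$

Follow the walk of $Y$ and then that of $X$. Take $u=t$ in the last round of $Y$ and $u=\infty$ otherwise. Finally, keep the last two entries. ∎

We call (6) with $t=0$, that is $(z,z')\rightsquigarrow(Nz,Nz')$, the *plain move*. A pair is *good* if finitely many moves (6)–(8) turn its first entry into $0$. The moves are linear, so scalar multiples of good pairs are good.

### B. Exact Cancellation

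Each use of (8) can follow only one walk. To combine walks, we use the cone version of Bárány's colorful Carathéodory theorem [14]: if $y\in\mathbb R^n$ lies in the convex cone generated by each of $n$ sets, then $y$ lies in the convex cone generated by some choice of one vector from each set.

**Lemma 4.** *Let $a,b\in W$, $k,l\ge1$ and $G=N^{k+l}$. Let $\Gamma_r$ be the convex cone generated by the vectors $XHYG^rb$ with $X\in\mathcal W_k$ and $Y\in\mathcal W_l$. Suppose that $-G^{r+1}a$ is interior to $\Gamma_r$ in $W$ for every $r\ge0$. Then, for every sufficiently small $\varepsilon>0$, all pairs in some neighborhood of $(\varepsilon a,b)$ are good.*

*Proof.* Let $E=N^dW$. This space is nonzero, and $N$ is invertible on it. Put $m=d(d+1)$.

Apply (8) with parameters $(X_r,Y_r,t_r)$ for $r=0,\dots,m-1$, followed by $d$ plain moves. The resulting first entry $\Psi(t;z,z')\in E$ is analytic in $t\in\mathbb R^m$ and linear in $(z,z')$. Moreover,

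$$\Psi(0;z,z')=N^dG^mz,\qquad \partial_{t_r}\Psi(0;0,b)=N^dG^{m-1-r}X_rHY_rG^rb=:f_r.$$

The map $N^dG^{m-1-r}:W\to E$ is onto and hence open. So, for each $r$, the point $y=-N^dG^ma$ is interior in $E$ to the cone generated by the possible values of $f_r$.

Choose a simplex in $E$ that has $y$ in its interior and lies in all $m$ of these cones. Assign a separate group of $\dim E$ indices $r$ to each vertex, and apply Bárány's theorem to each group. This selects $X_r,Y_r$ such that $y$ is interior to the cone generated by $f_0,\dots,f_{m-1}$. Hence the $f_r$ span $E$, and $y=\sum_r\theta_r^*f_r$ with all $\theta_r^*>0$.

Since $\Psi(0;0,b')=0$, the function

$$(\theta,\varepsilon,a',b')\mapsto\varepsilon^{-1}\Psi(\varepsilon\theta;\varepsilon a',b')$$

extends analytically to $\varepsilon=0$. It vanishes at $(\theta^*,0,a,b)$, where its derivative in $\theta$ maps onto $E$. By the implicit function theorem, it has a zero $\theta$ with positive entries for all $(\varepsilon,a',b')$ near $(0,a,b)$. For $\varepsilon>0$, the durations $t=\varepsilon\theta$ are admissible. ∎

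### C. Separating the Two Policies

Consider the following property:

**(P)** There is $g\geq1$ such that, for all nonzero $a,b\in W$, some $X\in\mathcal W_g$ has $a^\top Xb<0$.

**Lemma 5.** *If the component is not reinforcing, then (P) holds or $N$ has a negative dominant eigenvalue.*

*Proof.* See the Appendix. ∎

**Lemma 6.** *If (P) holds and $z\ne z'$, then $(z,z')\rightsquigarrow(0)$.*

*Proof.* Put $R=N^g$. By compactness, there is $\eta>0$ such that

$$\min_{X\in\mathcal W_g}a^\top Xb\le-\eta\|R\|\|a\|\|b\|\qquad\text{for all }a,b\in W.$$

Write the pair as $(z_0,z_0+\delta_0)$. Move (7) gives

$$z_{r+1}=Rz_r,\qquad\delta_{r+1}=(R-X_r)\delta_r.$$

Fix $n>d$. Choose a unit vector $u$ with $\|u^\top R^n\|=\|R^n\|$ and $u^\top R^n\delta_0\ge0$. Put $u_r^\top=u^\top R^{n-r}$. Since $\|u_r\|\le\|R\|\|u_{r+1}\|$, we can choose $X_r$ such that

$$u_{r+1}^\top\delta_{r+1}=u_r^\top\delta_r-u_{r+1}^\top X_r\delta_r\ge u_r^\top\delta_r+\eta\|u_r\|\|\delta_r\|.$$

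Do so for $0\le r<n-d$. The first move raises $u_r^\top\delta_r$ to at least $\eta\|R^n\|\|\delta_0\|$, and each later one multiplies it by at least $1+\eta$.

For each of the remaining $d$ indices, apply $R$ to both entries by plain moves. This leaves $u_r^\top\delta_r$ unchanged and puts $\delta_n$ in $E=N^dW$. We obtain

$$\|\delta_n\|\ge\eta(1+\eta)^{n-d-1}\|R^n\|\|\delta_0\|,\qquad\|z_n\|\le\|R^n\|\|z_0\|.$$

Carry out this construction for every $n$. Along a subsequence, the final pairs divided by $\|\delta_n\|$ converge to $(0,b)$ for a unit vector $b\in E$.

We apply Lemma 4 with $a=0$ and $k=l=g$. Since $N$ is invertible on $E$, we have $G^rb\ne0$. By (P), some $Y$ gives $HYG^rb\ne0$. By (P) again, the vectors $XHYG^rb$ lie in no closed half-space through the origin, so $\Gamma_r=W$. All pairs near $(0,b)$ are therefore good, and so is one of the constructed pairs. ∎

**Lemma 7.** *If $N$ has a dominant eigenvalue $\lambda<0$ and $z\ne z'$, then $(z,z')\rightsquigarrow(0)$.*

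*Proof.* Let $v,w$ be the corresponding eigenvectors with $w^\top v=1$, so that $\lambda^{-n}N^n\to vw^\top$. Choose an even $l$ for which $\mathcal W_l$ spans all linear maps. Then choose $Y\in\mathcal W_l$ with $c=w^\top HYv\ne0$.

The vectors $cXv$ with $X\in\mathcal W_l$ span $W$ and sum to $c\lambda^lv$. Hence $cv$ is interior to the cone they generate. This persists under small perturbations of the generators, and

$$\lambda^{-n}XN^nHYv\to cXv.$$

Fix a large even $n$. Each $XN^n$ is a sum of members of $\mathcal W_{l+n}$, and $G=N^{2l+n}$ multiplies $v$ by a positive number. So Lemma 4 applies with $k=l+n$, $a=-cv$ and $b=v$. Fix $\varepsilon>0$ so small that all pairs near $(-\varepsilon cv,v)$ are good and $1/\lambda<-\varepsilon c<1$.

It remains to reach a multiple of such a pair. Some $X\in\mathcal W_l$ has $w^\top X(z'-z)\ne0$. Hence at least one of $N^lz'$ and $N^lz'-X(z'-z)$ is a vector $y$ with $w^\top y\ne0$. We can queue $y$ by plain moves or by (7).

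Moves (5) and (6) then give $(y_t,N^2y)$, where $y_t=N^2y+e^{-Ht}(Ny-N^2y)$. The ratio $w^\top y_t/w^\top N^2y$ equals $1/\lambda$ at $t=0$ and tends to $1$ as $t\to\infty$. Choose $t$ at which it equals $-\varepsilon c$. Under repeated plain moves, the rescaled pair converges to $(-\varepsilon cv,v)$. ∎

### D. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* (a) Consider a component with $\rho(M_C)\ge1$, and let $z$ be the $J$-part of an initial vector. If $z=0$, then $(0)$ is already queued. Otherwise (5) queues $(z,Nz)$, whose entries differ, and Lemmas 5–7 let us queue $(0)$.

By Lemma 3, every initial vector is thus annihilated by an ordered frame. Sections IV-B and IV-C give an ordered frame matrix $\Phi_C$ for the whole system whose diagonal block at $C$ vanishes.

A single full step has frame matrix $M$. For large $k$, the ordered frame matrix

$$M^k\prod_{C:\,\rho(M_C)\ge1}\Phi_C$$

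has spectral radius below $1$ on every diagonal block. By Section IV-A, the durations can be made positive and finite.

(b) Consider a reinforcing component in isolation. Let $K$ be the closed convex cone generated by $v$ and its images under all products of blocks. It is $\mathcal B$-invariant because $e^{-Ht}B_{ij}=h_ie^{-h_it}M_{ij}$. Extend $w$ by zero to the other classes. Then $w^\top$ is nonnegative on $K$.

The vector $\bar v=v+M_Cv+\dots+M_C^{p-1}v$ satisfies

$$w^\top\bar v=1,\qquad M_C\bar v-\bar v=(\lambda-1)v\in K.$$

So $\bar v+K$ is a trap for the component. By Section IV-C, the whole system is not stabilizable, and by Theorem 1 it has a trap. ∎

*Proof of Corollary 2.* A singular $A$ has a trap, so assume $\det A\ne0$. By Lemma 1 and Theorem 2, it suffices to show that a component with $\rho(M_C)\ge1$ is reinforcing exactly when it has no negative cycle.

If all cycles are positive, all walks from a fixed root to a given agent have the same sign. Changing the signs of the coordinates accordingly makes $M_C$ nonnegative. Then $N$ is primitive. Its Perron root is dominant and differs from $1$, and its Perron vectors are positive. So the component is reinforcing.

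Conversely, let the component be reinforcing, and choose $i,j\in J$ with $w_iv_j\ne0$. Suppose there is a negative cycle. Take a walk of positive length from $j$ to $i$ that meets it. Inserting one traversal of the cycle reverses the sign of the nonzero number $w^\top Xv$, a contradiction. ∎

## VII. Two Agents: Ordered vs. Unordered Schedules

*Proof of Theorem 3.* (a) A real eigenvalue $\mu\ge1$ of $M$ would give $\mu^2\in\Lambda$. Hence Theorem 1 applies.

(b) Let $u$ be a complex eigenvector of $M_{12}M_{21}$ for $\lambda$, and start from $u+M_{21}u$. Every state has the form $a_lu+b_lM_{21}u$, with $a_0=b_0=1$. By (3) and isotropy,

$$a_{l+1}\in[a_l,\ \lambda b_{k_{12}(l)}],\qquad b_{l+1}\in[b_l,\ a_{k_{21}(l)}],\tag{9}$$

where brackets denote segments in $\mathbb C$. For an ordered frame, list the values that can still be read:

$$(q_1,\dots,q_m)=(b_{k_{12}},\dots,b_l,\ a_{k_{21}},\dots,a_l).$$

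Extend the list by $q_{r+m}=\lambda q_r$. We claim that at all times

$$\operatorname{Re}(\bar q_rq_s)\ge1\qquad\text{for all }r,s\ge1\text{ with }|r-s|\le m.\tag{10}$$

Initially the list is $(1,1,\lambda,\lambda,\dots)$, so (10) holds. Advancing a time stamp deletes entries from every period, which preserves (10).

By (9), a step performs two insertions. Each inserts a point $q\in[q_r,q_{r+1}]$ between two neighbors, together with its multiples $\lambda^kq$ in later periods. An old entry within one period of $q$ is within one period of both $q_r$ and $q_{r+1}$. So (10) holds for that entry and $q$, by convexity. Convexity also gives $|q|^2\ge1$, and hence $\operatorname{Re}(\bar q\,\lambda q)\ge1$. The same argument applies to each $\lambda^kq$. This proves (10).

Thus $|a_l|\ge1$ throughout every ordered frame, including repetitions of a given one. No ordered frame can have $\rho(\Phi)<1$. ∎

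**Remark 2.** For $d_1=d_2=2$, both parts apply to all games near one whose loop matrix $M_{12}M_{21}$ has nonzero eigenvalues $2\pm\mathrm i$. Order therefore matters on an open set, and (A4) cannot be dropped from the equivalence that Theorem 2 gives for isotropic agents.

## VIII. Examples

### A. Example 1

Four scalar agents share the utility

$$-\frac12\sum_i(\phi^i)^2-2\sum_{i<j}\phi^i\phi^j.$$

The origin is a strict Nash equilibrium. It is also a strict saddle, since $A$ has eigenvalues $-7,1,1,1$.

No constant delays $\vartheta_{ij}$ stabilize it, by the usual odd-number argument. The characteristic function $\det(sI+H-\sum B_{ij}e^{-s\vartheta_{ij}})$ equals $-7$ at $s=0$ and tends to $+\infty$, so it has a positive root.

However, every triangle is a negative cycle. By Corollary 2 and Theorem 4, a deterministic pattern of delays and losses makes stochastic gradient ascent with small steps converge to this saddle almost surely, from every initial point.

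### B. Example 2

Now let four scalar agents share the utility

$$-\frac12\sum_i(\phi^i)^2-\varepsilon\phi^1\phi^2+2\sum_{i<j,\ (i,j)\ne(1,2)}\phi^i\phi^j.$$

At $\varepsilon=0$, we have $M\ge0$ and $\rho(M)>1$, so every schedule fails. For each $\varepsilon\in(0,1)$, the matrix $A$ is nonsingular and the triangle on agents $1,2,3$ is negative. One arbitrarily weak interaction thus makes the origin stabilizable in order.

## IX. Conclusions and Future Work

Old policies can stabilize the linearized learning dynamics exactly when there is no trap. For all scalar games, and for almost all games with three or more isotropic agents of equal dimension, links that only delay and drop messages suffice.

The frames depend on the Jacobian, although each stabilizing frame also works for all nearby Jacobians. We have not bounded their length. For non-isotropic agents, our criterion for ordered schedules is only sufficient. The exact ordered criterion for two agents with vector parameters remains open, as does the case in which the critics learn along with the actors.

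## Appendix: Missing Proofs

*Proof of Lemma 1.* For large $k$, any two agents of $J$ are joined by a walk of length $kp$. For scalar agents, $\mathcal W_k$ then contains a nonzero multiple of every matrix unit.

Now let $D\ge3$ and $d_i=m$. For generic $B$, the graph is complete and has period $1$. The products of a fixed length span all matrices exactly when some minor is nonzero. The minors are polynomials in $B$, so one example suffices.

Let the block $M_{12}$ be a cyclic permutation matrix $P$, let $M_{13}$ be $Q=e_1e_1^\top$, and let all other off-diagonal blocks be identities. Closed walks of length $4m-2$ at agent $1$ give the products $P^aQ^{2m-1-a-b}P^b$ for $0\le a,b<m$. These are all the $m\times m$ matrix units.

Without the link $3\to1$, the graph is strongly connected and aperiodic, and all its blocks are invertible. It therefore has walks of one fixed length from every agent to agent $1$, and from agent $1$ to every agent. Attaching these walks gives products of a fixed length that span every block. ∎

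*Proof of Lemma 5.* Let $S_k$ be the convex cone generated by $\mathcal W_k$, so that $S_kS_{k'}\subseteq S_{k+k'}$. Fix an even $l$ for which $\mathcal W_l$ spans all linear maps.

We first show that (P) follows if some nonzero complex matrix $\Pi$ satisfies

$$\inf_k\ \sup_{\theta\in\mathbb R}\ \operatorname{dist}\big(\operatorname{Re}(e^{\mathrm i\theta}\Pi),\,S_k\big)=0.\tag{11}$$

By the spanning property and compactness, there is $c>0$ such that any real unit vectors $a,b$ admit $X,Y\in\mathcal W_l$ with $|a^\top X\Pi Yb|\ge c$. For a suitable $\theta$, we then have $a^\top X\operatorname{Re}(e^{\mathrm i\theta}\Pi)Yb\le-c$. By (11), there is a $k$ independent of $a,b$ such that $a^\top XZYb<0$ for some $Z\in S_k$. Some generator of $S_{k+2l}$ must also give a negative value, which is (P).

*Case 1: $N$ has no dominant eigenvalue.* Since $l$ is even, $N^l$ has a nonreal pair or a repeated real eigenvalue of maximal modulus. Place these two eigenvalues in the leading $2\times2$ block of a real Schur form. For a nonreal pair, scale the block up slightly. For a repeated eigenvalue, perturb the off-diagonal entries of the block so that their product is negative. Either way, we obtain an arbitrarily close real matrix whose only eigenvalues of maximal modulus are a simple nonreal pair $re^{\pm\mathrm i\theta_0}$.

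The matrix $N^l$ is interior to $S_l$, because it is the sum of a spanning family of generators. So the perturbed matrix can also be taken interior. Let $\Pi$ be its spectral projection for $re^{\mathrm i\theta_0}$. Changing only the arguments of this pair gives matrices $T_\theta\in S_l$ for $\theta$ in an interval around $\theta_0$. Uniformly on that interval,

$$r^{-n}T_\theta^n=2\operatorname{Re}(e^{\mathrm in\theta}\Pi)+o(1).$$

For large $n$, the angles $n\theta$ cover the circle. This proves (11).

*Case 2: $N$ has a dominant eigenvalue $\lambda>0$.* Then $\lambda>1$, since $\rho(N)\ge1$ and $1$ is not an eigenvalue. The component is not reinforcing, so some $X\in\mathcal W_k$ has $w^\top Xv<0$. Put $\Pi=vw^\top$. Then

$$\lambda^{-2n}N^nXN^n\to(w^\top Xv)\Pi,\qquad\lambda^{-2n}N^{2n+k}\to\lambda^k\Pi.$$

Both matrices on the left lie in $S_{2n+k}$, and their limits are multiples of $\Pi$ with opposite signs. This again proves (11).

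A dominant eigenvalue of a real matrix is real, so the only remaining case is a negative one. ∎

*Proof of Theorem 4.* (a) By repeating a stabilizing frame, we may assume $\|\Phi\|\le1/4$. Replace each step of duration $t_l$ by the shortest block of consecutive iterations whose step sizes sum to at least $t_l$. During this block, link $j\to i$ reads the iterate at the start of block $k_{ij}(l)$ of the current frame. Repeat the frame indefinitely. This gives (4), and the time stamps are nondecreasing if the frame is ordered.

For the linear iteration without noise, each block acts as in (3), with $e^{-Ht_l}$ replaced by $\prod_n(I-\beta(n)H)$. These matrices are uniformly close when $\beta_0$ is small. Hence every discretized frame matrix has norm at most $1/3$.

Let $a_k$ be the norm of the iterate at the start of frame $k$. Let $e_k$ be the largest norm of a partial sum of $\beta(n)\psi_{n+1}$ taken from the start of that frame and ending within it. Doob's inequality gives

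$$\mathbb E\sum_ke_k^2\le4\sigma^2\sum_n\beta(n)^2.\tag{12}$$

The step sizes in a frame have bounded sum, and no link reads an iterate from an earlier frame. So the discrete Gronwall inequality bounds all iterates in frame $k$ by $c_1(a_k+e_k)$, provided $a_k+e_k$ is small.

Now compare with the linear noiseless iteration, using $F(\phi)=A\phi+o(\|\phi\|)$ and Gronwall's inequality again. Uniformly in $k$, this gives $a_{k+1}\le a_k/3+O(e_k)+o(a_k+e_k)$. There are therefore $r>0$ and $c_2\ge1$ with

$$a_{k+1}\le\tfrac12a_k+c_2e_k\qquad\text{whenever }a_k,e_k\le r.\tag{13}$$

On the event $\sum_ke_k^2\le r^2/(4c_2^2)$, induction gives $a_k\le r$ for all $k$. Since $e_k\to0$, we get $a_k\to0$ and hence $\phi_n\to0$. Markov's inequality and (12) give the stated probability.

If $F$ is linear, the bound within frames and (13) hold without any smallness condition. By (12), $e_k\to0$ almost surely, which gives almost sure convergence.

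(b) Fix the noise and AoI sequences. Let $x_n$ be the difference of two runs whose initial points differ by $x_0=Mv$. Then

$$x_{n+1}-Mv=(I-\beta(n)H)(x_n-Mv)+\beta(n)\sum_{i\ne j}B_{ij}\big(x_{n-\tau_{ij}(n)}-v\big).$$

Isotropy gives $(I-\beta(n)H)B_{ij}=(1-\beta(n)h_i)B_{ij}$. Hence $x_n-Mv$ is a nonnegative combination of vectors $B_{ij}(x_m-v)$ with $m<n$. By induction, $x_n\in v+K$ for all $n$, so the two runs cannot both converge to $0$.

The set of initial points that lead to convergence is thus empty or a proper affine subspace. It has Lebesgue measure zero, and the claim follows from independence and Fubini's theorem. ∎
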